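# Defense Against Smart Invaders Among Polygonal Obstacles: Critical Speed and Sharp Worst-Case Area Gain for Fast Sweeping Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ defenders, with speed $V_s$ and line sensors of length $2r$, must keep smart invaders of speed $V_T$ out of a region and enlarge the area it protects. Francos and Bruckstein studied this problem in the empty plane and asked what happens among obstacles. We treat every connected polygonal environment in the fast regime, where $V_s/V_T\to\infty$ while the capacity $M=2nrV_s/V_T$ is fixed. The critical capacity for defending a bounded set against invaders arriving from afar is the length of the shortest fence around it, with walls free of charge. Our main result is that a team holding an initial region of fence length $L<M$ can gain any area below $(M-L)^2/4\pi$, provided that enough free space exists. The defenders choose where the new territory lies, and it need not be connected or adjacent to the initial region. The bound is sharp for every $M$ and $L$, and the worst case has no obstacles at all. The proof rests on a sharp isoperimetric upper bound for arbitrary planar densities bounded by one.

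## I. Introduction

This paper asks how much territory a team of sweeping agents can take and hold when the terrain contains obstacles. We use the model of Francos and Bruckstein [1]. Each of $n$ defenders moves with speed at most $V_s$ and carries a line sensor of length $2r$. An unknown number of invaders move with speed at most $V_T$ and know the defenders' entire protocol. An invader is detected when it touches a sensor.

The resources of the team are summarized by its *capacity*
$$M=\frac{2nrV_s}{V_T}.$$
In the empty plane, the spiral pincer process of [1] expands a protected disc to a radius that tends to $M/2\pi$ as $V_s/V_T\to\infty$ with $M$ fixed. The area $M^2/4\pi$ is asymptotically optimal. The extension to other geometries and to obstacles is posed in [1] as an open direction.

Obstacles have two opposing effects. They shorten the boundary that must be patrolled, but they also take away area, so that the region must be wider to contain the same amount of free space. Moreover, a short final boundary is not enough, because the team must hold every intermediate boundary on the way. We prove that a fast team, if it may choose the location of its territory, can always make the first effect compensate for the second.

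### A. Overview of Related Research

Guaranteed detection of targets with bounded speed has mostly been studied in simple geometries. Vincent and Rubin [2] and Altshuler et al. [3] sweep a channel with overlapping passes of a formation. McGee and Hedrick [4] and Francos and Bruckstein [1], [5] treat circular regions. Washburn [6] analyzes straight and circular barriers against an informed intruder, and Boergens [7] studies optimal patrol widths in a corridor.

General environments are better understood when the intruder is arbitrarily fast. Karaivanov et al. [8] decontaminate polygons with moving barrier curves and show that minimizing the barrier length is NP-hard. Rudolph [9] gives a logarithmic approximation. Dereniowski and Urbańska [10] clear any connected $N$-vertex subgraph of the square grid with $O(\sqrt N)$ searchers, keeping the cleared part connected.

Bressan, Marchini and Staicu [11] consider a contaminated set that spreads at unit speed in a bounded domain, while a controller removes area at a prescribed rate. Their controller has no position and no sensor geometry. They give a sufficient condition for eradication in terms of sweeps by short curves, and a necessary condition in terms of the isoperimetric profile.

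### B. Contributions

The environments below are connected and polygonal, and may contain infinitely many obstacles. All protocols are for the fast regime. They work for any $n\ge1$ and may concede an arbitrarily thin margin of the initial region.

- We determine the asymptotic critical speed for defending a bounded set $A$ in an unbounded environment against invaders arriving from afar. It is $c(A)V_T/2nr$, where $c(A)$ is the least fence length around $A$ (Theorems 1 and 3).
- We prove that a team holding a region of fence length $L<M$ can gain any area below $(M-L)^2/4\pi$, if enough free space exists. The new territory is placed by the defenders and may be disconnected (Theorem 5).
- We prove that this is the exact worst case over environments and initial regions. Starting from nothing, our expansion time is asymptotically at most $300$ times the optimal time in the empty plane (Theorem 6).
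- For any planar density $0\le\rho\le1$ and any $a$ below its total mass, we construct nested sets that reach mass $a$ while their weighted perimeters stay below $\sqrt{4\pi a}+\varepsilon$ (Theorem 4).

### C. Paper Organization

Section II sets up the model. Section III proves a bound valid for all protocols. Section IV shows how a team can act as a moving fence and derives the critical speed. Section V constructs the fences and proves the expansion theorem. Section VI proves sharpness, and Section VII lists open questions. Appendix A contains a Fourier computation.

## II. Fence-Based Defense

We choose the time unit so that $V_T=1$ and write $v=V_s/V_T$. Area is denoted by $|\cdot|$. For a set $S$, let $S^{-\varepsilon}$ consist of the points whose closed $\varepsilon$-disc lies in $S$.

**Environments.** An *environment* is a nonempty closed connected set $E\subset\mathbb R^2$ that coincides, near each of its boundary points, with a sector of angle in $(0,2\pi)$ with apex at that point. The segments of $\partial E$ are the *walls*. The case $E=\mathbb R^2$ is allowed. A bounded set meets finitely many walls, and on it the path metric of $E$ is comparable to the Euclidean metric.

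**Protection.** An invader is a $1$-Lipschitz path $[0,\infty)\to E$ that starts in a specified set. A set is *protected at time $t$* if every invader located in it at time $t$ has been detected by then.

In our protocols the defenders stay in $E$, and a sensor is used only while it lies entirely in $E$ and moves by translation. Between uses it may be turned with tip speed at most $v$. Collisions between defenders are ignored. Our impossibility results hold even for defenders that fly over obstacles and sense a full disc of radius $r$.

A statement holds for a *fast team of capacity $M$* if it holds whenever $2nrv=M$ and $v\ge v_0$. The threshold $v_0$ may depend on $M$, the environment, the task and the tolerances, but not on $n$.

**Fences.** A *region* is a finite, possibly empty, union $G$ of disjoint closed discs and simple polygons such that $\partial G\cap\partial E$ is finite. It may contain obstacles. Its *fence length* $L(G)$ is the length of $\partial G\cap E$. For a bounded set $A\subset E$, put
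$$c(A)=\inf\{L(G):G\text{ is a region and }\overline A\subset\operatorname{int}G\}.$$

**Plans.** A *plan* consists of a unit vector $e$ and a list $K_1,\dots,K_N$ of compact convex sets. These have disjoint nonempty interiors and are bounded by finitely many segments and circular arcs. The plan is *transversal* if none of these segments, nor $e$, nor $e^\perp$, is parallel to a wall.

The sets are to be swept one after another in direction $e$. For each $i$ and each value $u$ of $x\cdot e$ on $K_i$, there is a *stage*
$$S=K_1\cup\dots\cup K_{i-1}\cup\{x\in K_i:x\cdot e\le u\}.$$
Its *chord* is $\{x\in K_i:x\cdot e=u\}$, and its *rim* is
$$\partial K_1\cup\dots\cup\partial K_{i-1}\cup\{x\in\partial K_i:x\cdot e<u\}.$$
Given a Borel density $\rho:\mathbb R^2\to[0,1]$, define
$$\operatorname{mass}(S)=\int_S\rho\,dx,\qquad \operatorname{cost}(S)=\int_{\rm rim}\rho\,ds+\text{length of the chord}.$$
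The cost is at least the weighted perimeter $\int_{\partial S}\rho\,ds$.

### A. Comparison to Related Research

Section III adapts the balance between swept and recontaminated area used in [4], [5], [11]. Section IV uses overlapping lanes as in [2], [3]. Its conclusion is a counterpart, for actual sensors, of the sufficient condition in [11, Theorem 3.1].

The main new ingredient is Theorem 4. Bounds of the same square-root order are familiar from planar graph searching [10], but a comparison with the empty plane needs the exact constant. The closest result we know is due to De Philippis, Franzina and Pratelli [12], following Morgan and Pratelli [13]. For a density tending to $1$ from below at infinity, they find a distant set of prescribed mass whose weighted perimeter is at most the Euclidean one. They select a ball by averaging and then pull its two halves apart to restore the missing mass.

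We borrow this stadium shape. Their estimates use that the density is close to $1$, and they concern a single set. Our density may vanish on arbitrary obstacles, and every stage must be controlled. For this we parametrize stadiums by mass, which makes the average cost a quadratic form in $\rho$.

## III. A Universal Bound on Cleaning Rate Among Obstacles

Put $M^+=2nr(v+2\pi)=M(1+2\pi/v)$.

**Theorem 1.** *Let $E$ be unbounded, and let invaders start anywhere in $E$ outside some bounded set. If a protocol keeps a bounded set $A\subset E$ protected from some time on, then $c(A)\le M^+$. This holds for all $n$, $r$ and $v$.*

*Proof.* Replace each sensor by the closed disc of radius $r$ about its center. Let $U_t$ be the set of points of $E$ protected at time $t$, and let $f(t)$ be its outer measure. The set $U_t$ is bounded, because distant invaders can stand still.

Fix $t$ and $\delta>0$. Let $d(x)$ be the path distance from $x$ to $E\setminus U_t$, and let $\Gamma$ be the union of the defenders' paths during $[t,t+\delta]$. On $E$, define
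$$\phi(x)=\min\bigl\{\delta,\ \max\{d(x),\ r+2\delta-\operatorname{dist}(x,\Gamma)\}\bigr\}.$$
If $\phi(x)<\delta$, then an invader that is undetected at time $t$ can reach $x$ within time $\delta$ and wait there. It stays at distance greater than $r$ from $\Gamma$. Hence $\phi=\delta$ on $U_{t+\delta}$.

The set $\{\phi>0\}$ lies in the union of $U_t$ and the $(r+2\delta)$-neighborhood of $\Gamma$. The $s$-neighborhood of a curve of length $l$ has area at most $\pi s^2+2sl$. Also, $U_t$ contains the part in $E$ of each sensing disc at time $t$. Therefore
$$|\{\phi>0\}|\le f(t)+\delta(M^++C\delta),\qquad C=4n(\pi+v).$$
Almost everywhere we have $|\nabla\phi|\le1$, and $\nabla\phi=0$ outside $\{0<\phi<\delta\}$. It follows that
$$\int_E|\nabla\phi|\le f(t)-f(t+\delta)+\delta(M^++C\delta).\tag{1}$$

For large $t$ we have $\phi=\delta$ on $\overline A$. Extend $\phi$ to a compactly supported Lipschitz function on the plane. Approximate it within $\eta$, both uniformly and in $W^{1,1}$, by a compactly supported piecewise affine function $\widetilde\phi$. For all but finitely many $s\in(\eta,\delta-\eta)$, the set $\{\widetilde\phi\ge s\}$ with its holes filled is a region containing $\overline A$ in its interior. The coarea formula gives $\int_E|\nabla\widetilde\phi|\ge(\delta-2\eta)c(A)$. Letting $\eta\to0$ and using (1),
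$$f(t+\delta)\le f(t)+\delta\bigl(M^++C\delta-c(A)\bigr).$$
If $c(A)>M^+$, iteration with a small $\delta$ makes $f$ negative, which is impossible. ∎

For a disc of radius $R_0$ in the empty plane, $c(A)=2\pi R_0$. Theorem 1 then gives the speed bound $\pi R_0V_T/nr$ of [1], up to the additive term $2\pi V_T$.

## IV. Fence Sweep Process

### A. Flushing a Small Set

A set is *flushed* during a time interval if every invader that stays in the set throughout the interval is detected.

**Lemma 1.** *A fast team of capacity $M$ can do the following.*

*(a) It can flush a $w\times h$ rectangle contained in $E$, with $2w<M$, in any time greater than $wh/(M-2w)$.*

*(b) It can flush the intersection of $E$ with a disc of radius $s\le s_0$ in time $C_0s^2$. Here the center lies in a fixed bounded set, and $s_0,C_0>0$ depend only on that set, $E$ and $M$.*

*Proof.* (a) Let the rectangle be $[0,w]\times[0,h]$. The defenders join their sensors into a vertical segment of length $\ell=M/v$ and cross the rectangle back and forth. Lane $j$ covers the heights $[y_j,y_j+\ell]$, where
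$$y_0=0,\qquad y_{j+1}=\min\{y_j+\ell-2\kappa,\ h-\ell\},\qquad \kappa=(w+\ell)/v.$$
One lane and the shift to the next take time at most $\kappa$.

Suppose that an undetected invader stays in the rectangle. During lane $j$ it has the same abscissa as the sensor at some time $t_j$, so it is then strictly above or strictly below the sensor. At $t_0$ it is above. Since $t_{j+1}-t_j\le2\kappa$, it is above at every $t_j$. This is impossible in the last lane. The total time is at most
$$\Bigl(\frac h{\ell-2\kappa}+2\Bigr)\kappa,$$
which tends to $wh/(M-2w)$ as $v\to\infty$.

(b) Away from the walls, apply (a) to a square. Near a wall, $E$ is in suitable coordinates the set above the graph of a piecewise linear function $g$. By compactness, the slopes and the sizes of these neighborhoods can be taken uniform. The shear $(x,y)\mapsto(x,y-g(x))$ straightens the wall. It maps vertical segments to vertical segments of the same length, and it changes distances and speeds by a bounded factor. Apply the argument of (a) in the sheared coordinates to a rectangle with sides $O(s)$ that rests on the wall. ∎

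### B. Following a Plan

**Theorem 2.** *Let $G$ be a region, and let $\rho$ be the indicator of $E\setminus\operatorname{int}G$. Consider a transversal plan with union $K$ and total mass $a$. Let $p:[0,a]\to[L(G),M)$ be continuous and nondecreasing, and suppose that every stage satisfies*
$$L(G)+\operatorname{cost}(S)\le p(\operatorname{mass}(S)).$$
*Suppose that invaders start at distance at least $\delta_0>0$ from $G$. Then, for every $\varepsilon>0$, a fast team of capacity $M$ can keep $G^{-\varepsilon}$ protected at all times, and $(G\cup K)^{-\varepsilon}$ protected at all times after*
$$\varepsilon+\int_0^a\frac{d\xi}{M-p(\xi)}.$$

*Proof.* The team works in short rounds. In each round it patrols the current fence and flushes one new square.

Put $\mu(\xi)=M-p(\xi)-\eta$. Choose $\eta>0$ so small that $\mu>0$ and $\int_0^a d\xi/\mu$ exceeds the integral in the statement by less than $\varepsilon/2$. We then choose a large integer $\Lambda$, a small round length $\tau<\min\{\varepsilon,\delta_0\}$, and a large $v$, in that order. The symbols $O$ and $o$ refer to $\tau\to0$ and are uniform over the rounds. Round $j\ge1$ is the interval $[(j-1)\tau,j\tau]$.

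*1) Squares.* Regard $e$ as horizontal and cover each $K_i$ by consecutive columns. A column that begins at a stage of mass $\xi$ has width $h=\sqrt{\mu(\xi)\tau}$ and is cut into squares of side $h$. A square within distance $h$ of a wall is replaced by $\Lambda^2$ equal subsquares. Order the squares by $i$, then by column, then from bottom to top. Take subsquares row by row from the bottom, and from left to right.

Let $X_2,\dots,X_J$ be, in this order, the squares that meet $K_i\cap E\setminus\operatorname{int}G$ for their own index $i$. Let $\xi_j$ be the mass at the start of the column of $X_j$. Let $Z_j$ be the union of $G$ and all squares up to $X_j$, each intersected with its $K_i$. Set $Z_j=G$ and $\xi_j=0$ for $j\le1$. Set $Z_j=Z_J$ and $\xi_j=\xi_J$ for $j>J$. Then
$$(Z_j\setminus Z_{j-1})\cap E\subset X_j,\qquad Z_J\cap E=(G\cup K)\cap E,$$
where $X_j$ is empty for $j=1$ and for $j>J$.

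An undivided square lying inside $K_i\cap E\setminus G$ has mass $\mu(\xi_j)\tau$. Since $1/\mu$ is nondecreasing, one round for each such square takes total time at most $\int_0^a d\xi/\mu$. Every other $X_j$ lies within $O(\sqrt\tau)$ of $\partial K_i\cup\partial G\cup\partial E$, so there are $O(\tau^{-1/2})$ of them. Thus
$$(J+1)\tau\le\int_0^a\frac{d\xi}{\mu(\xi)}+o(1).\tag{2}$$

*2) Fences.* Let $F_j=\partial Z_j\cap E$. This set avoids $\operatorname{int}G$. It is covered by $\partial G$, the rim of the stage at the end of the current column, and a monotone staircase of at most five segments in that column. The upper and lower boundaries of $K_i$ are graphs of uniformly continuous functions. Hence the part of the staircase in $K_i$ exceeds the chord of that stage in length by at most $o(1)$. So $F_j$ has length at most $p(\xi_j)+o(1)$.

Each $F_j$ consists of a bounded number of arcs and points, carried by a bounded number of lines and circles. Consecutive fences agree outside a single square. The same length bound therefore holds for $F_{j-2}\cup\dots\cup F_{j+1}$.

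*3) Gates.* On each carrying line or circle, fix a subdivision into arcs of length $\Lambda\tau$, allowing one shorter arc on a circle. The *gates* of $F_j$ are those arcs of its carriers that meet $F_j$. In round $j$, the gates of $F_{j-2},\dots,F_{j+1}$ are *active*. Their number is at most
$$\frac{p(\xi_j)+o(1)}{\Lambda\tau}.\tag{3}$$
To *serve* a gate is to flush its neighborhood of radius $\tau/2+\tau^{3/2}$ in $E$.

A gate within distance $3\tau$ of a wall is a *wall gate*. The part of a fence within $O(\tau)$ of the walls has length $O(\sqrt\tau)$. For segments this follows from transversality and the definition of a region, and for circles it holds because their radii are fixed. Thus $O(\tau^{-1/2})$ wall gates are active in a round. By Lemma 1(b), each can be served in time $O(\tau^2)$.

The neighborhood of any other gate fits in a rectangle contained in $E$, with sides $(\Lambda+1+o(1))\tau$ and $(1+o(1))\tau$. By Lemma 1(a), such a gate can be served in time $(\Lambda+2)\tau^2/M$.

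*4) Schedule.* Each round begins with a fixed number of time slots for wall gates, followed by slots for the other gates. The slots have fixed offsets from the start of the round. The number of slots of the second kind is given by (3), rounded up, and does not decrease with $j$. A gate keeps its slot while it remains active, and a newly active gate takes a free slot of its kind. If $\Lambda>6M/\eta$ and $\tau$ is small, these slots take total time at most $(p(\xi_j)+\eta/3)\tau/M$.

The last slot of round $j$ is used to flush the $\tau$-neighborhood of $X_j$ in $E$. Time $(\mu(\xi_j)+\eta/3)\tau/M$ suffices. For an undivided square this follows from Lemma 1(a). For a subsquare, Lemma 1(b) gives time $C_1\tau/\Lambda^2$ with $C_1$ independent of $\Lambda$, which is small enough when $\Lambda$ is large.

All the slots together take at most $(M-\eta/3)\tau/M<\tau$. For fixed $\tau$ there are finitely many different flushing tasks, and moving and turning the sensors between two of them takes time at most a constant times $1/v$. For large $v$ this time can be absorbed in the slots.

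*5) Detection.* We first show:

$(*)$ An invader on $F_{j-1}\cup F_j$ at a time $t$ in round $j$ is detected by time $t+\tau$.

For $j=1$ there is no such invader, since $\tau<\delta_0$. For $j\ge2$, the invader is on a gate that is served in the same slot in rounds $j-1$, $j$ and $j+1$. One of these services starts within $\tau/2$ of $t$ and lasts $O(\tau^2)$. The invader is in the flushed neighborhood throughout that service, which proves $(*)$.

Next we show by induction that an invader in $Z_j$ at a time $t$ in round $j+1$ is detected by time $t+\tau$. For $j=0$ there is no such invader. Let $j\ge1$. If the invader meets $F_j$ between the start of round $j$ and time $t$, apply $(*)$. Otherwise it is in $Z_j$ throughout round $j$. At the start of the last slot of that round it is in $Z_{j-1}$ or in $X_j$. In the first case the induction hypothesis applies. In the second case it cannot leave the $\tau$-neighborhood of $X_j$ before the flush ends.

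An invader in $(G\cup K)^{-\varepsilon}$ at a time $t\ge(J+1)\tau$ was in $Z_J$ at time $t-\tau$, so it is detected by time $t$. The same argument applies to $G^{-\varepsilon}$ for $t\ge\tau$, and no invader reaches $G$ earlier. Together with (2), this proves the theorem. ∎

### C. The Defense Task and Critical Speed Analysis

**Theorem 3.** *Let $E$ be unbounded and let $A\subset E$ be bounded. If $M>c(A)$, there is a bounded set $B$ such that a fast team of capacity $M$ can keep $A$ protected at all times against invaders starting outside $B$. If $M<c(A)$, a fast team cannot do this for any bounded $B$. Consequently, when $c(A)>0$, the critical speed for this task is*
$$V_c=(1+o(1))\,\frac{c(A)V_T}{2nr}\qquad\text{as }nr\to0.$$

*Proof.* If $M>c(A)$, take a region $G$ with $\overline A\subset\operatorname{int}G$ and $L(G)<M$. Let $B$ be its $1$-neighborhood, and apply Theorem 2 with the empty plan and a small $\varepsilon$. If $M<c(A)$, then $M^+<c(A)$ for large $v$, and Theorem 1 applies. ∎

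## V. Stadium Sweep Process

### A. Construction of the Plan

**Theorem 4.** *Let $\rho:\mathbb R^2\to[0,1]$ be Borel, let $0<a<\int\rho\le\infty$, and put $R=\sqrt{a/\pi}$. For every $\varepsilon>0$ there is a plan of total mass $a$ in which every stage satisfies*
$$\operatorname{cost}(S)\le2\pi R-\frac{a-\operatorname{mass}(S)}{150R}+\varepsilon.\tag{4}$$
*The vectors $e$, $e^\perp$ and all segments of the plan can be chosen to avoid any given countable set of directions.*

For $\rho\equiv1$, the isoperimetric inequality shows that $2\pi R$ cannot be lowered. The subtracted term serves only to bound the expansion time.

*Proof.* By scaling, assume $R=1$ and $a=\pi$. Write $e_\theta=(\cos\theta,\sin\theta)$.

*1) Truncation.* Let $Q_l$ be the square of side $2l$ centered at the origin, with sides in fixed permitted directions. Its mass $g(l)$ is locally absolutely continuous, and $g'(l)=\int_{\partial Q_l}\rho\,ds$ for almost every $l$. Since $g(l)\le4l^2$, the inequality $g'>\varepsilon g/16$ cannot hold for almost all large $l$. We can therefore fix a square $Q$ of mass $m_0>\pi$ with
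$$\int_{\partial Q}\rho\,ds\le\varepsilon m_0/16.\tag{5}$$
Put $\rho_0=\rho\,1_Q$.

Choose $\psi\in[0,2\pi)$ and $y\in[0,2)$ independently and uniformly. Put $e=e_\psi$ and tile the plane by the strips
$$\Sigma_j=\{x:|x\cdot e^\perp-y-2j|\le1\},\qquad j\in\mathbb Z.$$

Suppose first that $m_0\le8$. For every $e$, the lines separating the strips have expected total $\rho_0$-weighted length $m_0/2$. Fix a permitted $e$ and a $y$ for which this length is at most $4$. List the sets $\Sigma_j\cap Q$ with nonempty interior, and cut the list off by a chord when the mass reaches $\pi$. Every stage costs at most $4+\varepsilon/2+2$. This implies (4), since $6<2\pi-\pi/150$.

From now on assume $m_0>8$.

*2) Unrolling the strips.* For $x\in\mathbb R^2$, define
$$b_\pm=\int_{-\pi/2}^{\pi/2}\rho_0(x\pm e_{\psi+\theta})\,d\theta,\qquad q_\pm=\int_{-\pi/2}^{\pi/2}\rho_0(x\pm e_{\psi+\theta})\cos\theta\,d\theta,$$
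$$\sigma=\rho_0(x+e^\perp)+\rho_0(x-e^\perp),\qquad m=\int_{|x'-x|\le1}\rho_0(x')\,dx'.$$
Think of a unit disc centered at $x$ and moving in direction $e$. Then $b_\pm$ are the weighted lengths of its front and rear semicircles, and $q_\pm$ are the rates at which they pass over mass. The quantity $\sigma$ is the total weight at its two sides, and $m\le\pi$ is its mass.

Choose an integer $D$ such that $Q$ lies within distance $D-3$ of the origin. For $|j|\le D$, truncate $\Sigma_j$ to $|x\cdot e|\le D$. Lay these rectangles end to end and repeat the sequence periodically. This gives a band $\mathbb R\times[-1,1]$ carrying a density, still called $\rho_0$, with some period $\Pi$ and mass $m_0$ per period.

The density vanishes within distance $3$ of each seam. Hence $b_\pm,q_\pm,\sigma,m$ carry over to periodic functions of the position $s$ on the axis of the band. Define
$$H_\pm(s)=\int_{-1}^1\int_0^{s\pm\sqrt{1-\zeta^2}}\rho_0(u,\zeta)\,du\,d\zeta.$$
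These functions are nondecreasing and $2$-Lipschitz, and
$$H_\pm'=q_\pm\ \text{a.e.},\qquad H_+-H_-=m,\qquad H_\pm(s+\Pi)=H_\pm(s)+m_0.\tag{6}$$

*3) A random stadium of mass $\pi$.* Choose $z$ uniformly in $[0,m_0)$, independently of $\psi$ and $y$. Almost surely there are unique $s_-,s_+$ with
$$H_-(s_-)=z,\qquad H_+(s_+)=z+\pi.$$
Since $H_+(s_-)=z+m(s_-)\le z+\pi$, we have $s_-\le s_+$. The *stadium* is the convex hull of the unit discs centered at $(s_-,0)$ and $(s_+,0)$. Its mass is $H_+(s_+)-H_-(s_-)=\pi$.

Its length $s_+-s_-+2$ is less than $\Pi$. Otherwise its rectangular part would have mass at least $m_0-4>\pi$.

Intersect the stadium with the successive copies of the sets $\Sigma_j\cap Q$. Discard the pieces with empty interior, and return the others to their places in the plane. They are convex, and their interiors are disjoint because the stadium is shorter than a period. They form a plan of mass $\pi$. Each stage corresponds to cutting the stadium at some abscissa $u$.

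*4) Cost of a stage.* Let $Y$ be the weighted length of the copies of $\partial Q$ in the stadium. Let $P(u)$ be the weighted length of the stadium's boundary to the left of $u$, plus the Euclidean length of its cross-section at $u$. The stage at $u$ costs at most $P(u)+Y$.

Put $\gamma=49/50$ and $\omega(\theta)=\gamma\cos\theta+1-\gamma$ for $|\theta|\le\pi/2$. Let $\rho_+(\theta)=\rho_0(s_++\cos\theta,\sin\theta)$ be the density on the front semicircle. Define
$$W=b_-(s_-)+\int_{s_-}^{s_+}\sigma\,ds+\int_{-\pi/2}^{\pi/2}\bigl[(1-\omega)\rho_++\omega\bigr]d\theta.\tag{7}$$
Since $\omega$ and $\rho_+$ lie in $[0,1]$, the last integrand is at least $\max\{\omega,\rho_+\}$. Let $\nu(u)$ be the mass of the stadium to the right of $u$. We claim that
$$P(u)\le W-\nu(u)/150.\tag{8}$$

If $u\le s_+$, then
$$W-P(u)\ge\int_{-\pi/2}^{\pi/2}\omega\,d\theta-2=\frac{\pi-2}{50}\ge\frac\pi{150}\ge\frac{\nu(u)}{150}.$$
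Otherwise $u=s_++\cos\theta_0$ with $0\le\theta_0<\pi/2$. The cross-section then has length $\int_{-\theta_0}^{\theta_0}\cos\theta\,d\theta$. Bound the integrand in (7) from below by $\rho_+$ for $|\theta|>\theta_0$, and by $\omega$ for $|\theta|\le\theta_0$. This gives
$$W-P(u)\ge\frac1{50}\int_{-\theta_0}^{\theta_0}(1-\cos\theta)\,d\theta\ge\frac1{100}\int_{-\theta_0}^{\theta_0}\sin^2\theta\,d\theta.$$
The last integral is the area of the circular segment to the right of $u$, so it is at least $\nu(u)$. This proves (8).

It remains to show that $W+Y\le2\pi+\varepsilon$ with positive probability.

*5) Averaging.* Fix $\psi$ and $y$. By (6), the position $s_\pm$ modulo $\Pi$ has probability density $q_\pm/m_0$.

Now let $z$ range over all of $\mathbb R$. Up to a null set, the values of $z$ for which $s_-\le s\le s_+$ form the interval $[H_+(s)-\pi,H_-(s)]$. Its length is $\pi-m(s)$. Periodicity and Fubini's theorem give
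$$\mathbb E_z\int_{s_-}^{s_+}\sigma\,ds=\frac1{m_0}\int_0^\Pi\sigma\,(\pi-m)\,ds.$$
The last integral in (7) equals $\gamma\bigl(b_+(s_+)-q_+(s_+)\bigr)+\pi-\gamma(\pi-2)$. Hence
$$\mathbb E_zW=\pi-\gamma(\pi-2)+\frac1{m_0}\int_0^\Pi\bigl[b_-q_-+\gamma(b_+q_+-q_+^2)+\sigma(\pi-m)\bigr]ds.$$

Averaging over $y$ turns $\int_0^\Pi ds$ into $\frac12\int_{\mathbb R^2}dx$. Also $\int_{\mathbb R^2}\sigma\,dx=2m_0$. Writing $\langle\cdot\rangle$ for the average over $\psi$, we obtain
$$\mathbb EW=2\pi-\gamma(\pi-2)+\frac{\mathcal Q}{2m_0},$$
where
$$\mathcal Q=\int_{\mathbb R^2}\bigl\langle b_-q_-+\gamma(b_+q_+-q_+^2)-\sigma m\bigr\rangle\,dx.$$
This is a quadratic form in $\rho_0$. Appendix A proves that
$$\mathcal Q\le\gamma(2\pi-4)\int_{\mathbb R^2}\rho_0^2\,dx.\tag{9}$$
Since $\rho_0^2\le\rho_0$, it follows that $\mathbb EW\le2\pi$.

Finally, a point with abscissa $u$ lies in the stadium only if $s_-\le u+1$ and $s_+\ge u-1$. This confines $z$ to $[H_+(u-1)-\pi,H_-(u+1)]$, an interval of length at most $\pi+4<8$. Almost surely $e$ is not parallel to a side of $Q$, so each period contains $\partial Q$ once, up to finitely many points. By (5),
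$$\mathbb EY\le\frac8{m_0}\int_{\partial Q}\rho\,ds\le\frac\varepsilon2.$$

Thus $W+Y\le2\pi+\varepsilon$ with positive probability. The forbidden directions have probability zero, and (8) now gives (4). ∎

### B. The Maximal Expansion Task

**Theorem 5.** *Let $E$ be any environment. Let $G$ be a region with $\Delta=M-L(G)>0$, and let invaders start anywhere in $E\setminus G$. Suppose that*
$$0<a<\min\Bigl\{\frac{\Delta^2}{4\pi},\ |E\setminus G|\Bigr\},$$
*and put*
$$R=\sqrt{a/\pi},\qquad T=150R\,\ln\Bigl(1+\frac{\pi R}{150(\Delta-2\pi R)}\Bigr).\tag{10}$$
*For every $\varepsilon>0$, a fast team of capacity $M$ has a protocol that keeps $G^{-\varepsilon}$ protected at all times. From time $T+\varepsilon$ on, it also keeps protected a fixed bounded subset of $E$ of area at least*
$$|G\cap E|+a-\varepsilon.$$
*This subset is chosen by the defenders and need not be connected.*

*Proof.* Let $\varepsilon'>0$ be small. Move the boundary of $G$ slightly inward to obtain a region $G'$ with
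$$G^{-\varepsilon/2}\subset G'\subset\operatorname{int}G,\qquad L(G')\le L(G)+\varepsilon',\qquad |G\setminus G'|\le\varepsilon/2.$$
This is possible because $\partial G\cap\partial E$ is finite. The invaders start at a distance from $G'$ that is bounded away from zero.

Apply Theorem 4 to the indicator of $E\setminus\operatorname{int}G'$, with tolerance $\varepsilon'$, avoiding the directions of the walls. The resulting plan and the region $G'$ satisfy the hypotheses of Theorem 2 with
$$p(\xi)=L(G)+2\pi R-\frac{a-\xi}{150R}+2\varepsilon'.$$
Here $p<M$ for small $\varepsilon'$, because $2\pi R<\Delta$. As $\varepsilon'\to0$,
$$\int_0^a\frac{d\xi}{M-p(\xi)}\longrightarrow\int_0^a\frac{d\xi}{\Delta-2\pi R+(a-\xi)/(150R)}=T.\tag{11}$$
Fix $\varepsilon'$ so that the left side is at most $T+\varepsilon/2$.

The set $(G'\cup K)\cap E$ has area $|G'\cap E|+a$. Apply Theorem 2 with a tolerance that is at most $\varepsilon/2$ and is so small that the margin removed from $G'\cup K$ has area at most $\varepsilon/2$. ∎

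The time (10) grows only logarithmically as $R$ approaches $\Delta/2\pi$. The processes of [1] have the same behavior in the empty plane.

## VI. Comparative Analysis with the Empty Plane

**Theorem 6.** *Let $E=\mathbb R^2$.*

*(a) Let $0\le L<M$ and $\varepsilon>0$. There are a region $G$ with $L(G)=L$ and a number $\varepsilon'>0$ with the following property. Against invaders starting anywhere outside $G$, a fast team of capacity $M$ that keeps $G^{-\varepsilon'}$ protected cannot permanently protect a bounded set of area greater than*
$$|G|+\frac{(M-L)^2}{4\pi}+\varepsilon.$$

*(b) Let $G$ be empty and let $0<a<M^2/4\pi$. As $v\to\infty$ with $M$ fixed, every protocol needs time at least $T_0-o(1)$ to protect area $a$, where*
$$T_0=\int_0^a\frac{d\xi}{M-\sqrt{4\pi\xi}}.$$
*The time in (10) satisfies $T\le300\,T_0$.*

*Proof.* (a) For $L=0$, take $G$ empty and combine Theorem 1 with the isoperimetric inequality.

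For $L>0$, let $G$ consist of $k$ discs of perimeter $L/k$, at mutual distances greater than $2M$. The discs of $G^{-\varepsilon'}$ have perimeter $l=L/k-2\pi\varepsilon'$. By Theorem 1, these discs and the permanently protected set lie in a region $Z$ of perimeter at most $M^++\varepsilon'$. For large $v$ and small $\varepsilon'$, this is at most $2M$.

Each component of $Z$ then contains at most one of the discs, so $k$ components have perimeter at least $l$. The perimeter in excess of $kl$ is at most $X=M^++\varepsilon'-kl$. Applying the isoperimetric inequality to each component gives
$$4\pi|Z|\le X^2+2lX+kl^2.$$
Take $k$ large, then $\varepsilon'$ small, then $v$ large. The right side becomes arbitrarily close to $(M-L)^2$.

(b) We use the notation of Section III and argue as in [11, Theorem 4.1]. Since $\phi=\delta$ on $U_{t+\delta}$, the coarea formula and the isoperimetric inequality give $\int|\nabla\phi|\ge\delta\sqrt{4\pi f(t+\delta)}$. By (1), in every step in which $f$ increases,
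$$\int_{f(t)}^{f(t+\delta)}\frac{d\xi}{M^++C\delta-\sqrt{4\pi\xi}}\le\delta.$$
Sum over these steps and let $\delta\to0$. Since $f(0)\le n\pi r^2$, reaching area $a$ takes time at least
$$\int_{n\pi r^2}^a\frac{d\xi}{M^+-\sqrt{4\pi\xi}}=T_0-o(1).$$

For $0\le\xi\le a$ we have $\sqrt{4\pi\xi}\ge2\xi/R$. Therefore
$$M-\sqrt{4\pi\xi}\le M-2\pi R+\frac{2(a-\xi)}R\le300\Bigl(M-2\pi R+\frac{a-\xi}{150R}\Bigr).$$
Comparison with (11) gives $T\le300\,T_0$. ∎

Theorems 5 and 6(a) identify $(M-L)^2/4\pi$ as the exact worst-case gain of a fast team, over all environments of infinite area and all initial regions of fence length $L$.

In particular, let $R_{\max}=nrV_s/(\pi V_T)$ be the limiting radius of the spiral process of [1]. Starting from nothing, a fast team can approach the area $\pi R_{\max}^2$ somewhere in every environment that has this much free space. No obstacle-free disc of comparable size has to exist. If the team must also hold an obstacle-free disc of radius $R_0<R_{\max}$, the guaranteed total is $\pi R_0^2+\pi(R_{\max}-R_0)^2$.

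## VII. Conclusions and Future Research Directions

For fast teams among polygonal obstacles, the critical speed against distant invaders is determined by the shortest fence. When the defenders may choose where to expand, the worst-case gain in area is the area of a disc whose perimeter equals their spare capacity. This worst case occurs in the empty plane.

Several questions remain open. We do not know whether the constant $1/4\pi$ survives when the territory must stay connected to a prescribed starting point. Nor do we know whether the full area $\pi R_{\max}^2$ can always be approached while holding an initial disc. Theorem 5 applies to bounded environments, but its constant may be improvable within that class. Finally, our threshold on $V_s/V_T$ depends on the environment, and the corresponding problem at a fixed speed ratio is not settled here.

## Appendix A

This appendix proves inequality (9). Define
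$$\hat\rho_k(x)=\frac1{2\pi}\int_0^{2\pi}\rho_0(x+e_\theta)\exp(-ik\theta)\,d\theta,\qquad I_k=\int_{\mathbb R^2}|\hat\rho_k(x)|^2\,dx.$$
By Parseval's identity, $\sum_{k\in\mathbb Z}I_k=\int\rho_0^2$.

As functions of $\psi$, the quantities $b_+$ and $q_+$ have Fourier coefficients $\beta_k\hat\rho_k$ and $\chi_k\hat\rho_k$, where
$$\beta_k=\int_{-\pi/2}^{\pi/2}\cos k\theta\,d\theta,\qquad \chi_k=\int_{-\pi/2}^{\pi/2}\cos\theta\cos k\theta\,d\theta.$$
We have $\beta_0=\pi$, $\chi_0=2$, $\beta_{\pm1}=2$ and $\chi_{\pm1}=\pi/2$. For $|k|\ge2$, the coefficient $\beta_k$ vanishes when $k$ is even, and $\chi_k$ vanishes when $k$ is odd. Replacing $\psi$ by $\psi+\pi$ turns $b_+,q_+$ into $b_-,q_-$. Consequently,
$$\int\langle b_\pm q_\pm\rangle\,dx=2\pi I_0+\pi(I_1+I_{-1}),\tag{12}$$
$$\int\langle q_+^2\rangle\,dx\ge4I_0+\frac{\pi^2}4(I_1+I_{-1}).\tag{13}$$

The term $\sigma m$ pairs a point of the unit circle with a point of the unit disc. After averaging over translations and rotations, only the distance between the two points matters. We may therefore replace them by two points of the circle. Put
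$$\Phi(d)=\Bigl\langle\int\rho_0(x)\rho_0(x+d\,e_\psi)\,dx\Bigr\rangle.$$
Points of the unit circle at angle $\alpha\in[0,\pi]$ are at distance $2\sin(\alpha/2)$, so
$$\Phi\bigl(2\sin\tfrac\alpha2\bigr)=\int\frac1{2\pi}\int_0^{2\pi}\rho_0(x+e_\theta)\rho_0(x+e_{\theta+\alpha})\,d\theta\,dx=\sum_kI_k\cos k\alpha.$$

The points of the unit disc at distance $d=2\sin(\alpha/2)$ from a fixed boundary point form an arc of length $(\pi-\alpha)d$. The corresponding area element is $(\pi-\alpha)\sin\alpha\,d\alpha$. Since $\sigma$ has two terms,
$$\int\langle\sigma m\rangle\,dx=2\sum_kI_k\int_0^\pi(\pi-\alpha)\sin\alpha\cos k\alpha\,d\alpha.$$
For every integer $j\ne0$ we have $\int_0^\pi(\pi-\alpha)\sin j\alpha\,d\alpha=\pi/j$. It follows that
$$\int\langle\sigma m\rangle\,dx=2\pi I_0+\frac\pi2(I_1+I_{-1})-\sum_{|k|\ge2}\frac{2\pi}{k^2-1}I_k.\tag{14}$$

Combining (12), (13) and (14),
$$\mathcal Q\le\gamma(2\pi-4)I_0+\Bigl[\frac\pi2+\gamma\Bigl(\pi-\frac{\pi^2}4\Bigr)\Bigr](I_1+I_{-1})+\sum_{|k|\ge2}\frac{2\pi}{k^2-1}I_k.$$
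For $\gamma=49/50$ and $|k|\ge2$,
$$\gamma(2\pi-4)>2.237,\qquad \frac\pi2+\gamma\Bigl(\pi-\frac{\pi^2}4\Bigr)<2.232,\qquad \frac{2\pi}{k^2-1}<2.095.$$
The coefficient of $I_0$ is the largest, and every $I_k$ is nonnegative. This proves (9). ∎
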